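# Group Vitality Indices: Short Proofs of the Axiomatization and the Shapley Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

A group vitality index scores a set of nodes by how much a function of the graph drops when the set is deleted. For finite graphs, Kucharczuk and Skibski characterized these indices by Vertex Exclusion and, separately, by Group Balanced Contributions. They also proved that each node vitality index has a unique extension in this class, given by the Union Shapley value. We give a shorter, self-contained proof of these results with no additional assumptions. Each axiom yields the invariant function as soon as it is applied to the set of all nodes. The Union Shapley formula, originally proved by a double induction, is a single telescoping sum averaged over the orders of the nodes.

## 1 Introduction

One way to judge a node is to delete it and see how much the network loses. Centrality measures of this kind are called *vitality indices* [Brandes and Erlebach, 2005]. Kucharczuk and Skibski [2026] studied their counterpart for groups. Their main theorem (Theorem 2 in their paper) says that three conditions on a group centrality measure are equivalent: being a group vitality index, *Vertex Exclusion*, and *Group Balanced Contributions*.

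Most of the work in their proof goes into recovering the invariant function from Group Balanced Contributions. They first derive a Shapley-type formula by induction on the sizes of both the graph and the group. They then turn this formula into a difference of two terms by an identity between factorial weights.

In this paper, we prove the theorem and the formula without either calculation:

- *Axiomatic Characterization*: When one of the two groups is the whole node set, Group Balanced Contributions is already the defining equation of a group vitality index. The same substitution in Vertex Exclusion gives the defining equation of a node vitality index. The uniqueness of extensions, a one-sentence induction, then completes the proof.

- *Union Shapley Formula*: We delete all nodes one at a time and track the vitality of the group in the remaining graph. The changes add up to its vitality in the original graph. Averaged over all orders of deletion, this statement is the formula.

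For completeness, we also deduce the characterizations of Group Degree and Group Attachment Centralities. The statements in this paper are known, and the contribution lies in the proofs.

**Related Work.** Balanced Contributions is due to Myerson [1980], and the potential of a coalitional game to Hart and Mas-Colell [1989]. Calvo and Santos [1997] characterized the values that admit a potential and showed that each is the Shapley value of a modified game. Skibski [2021] obtained the corresponding results for node vitality indices.

Closest to our work is that of Kępczyński and Skibski [2026, Theorems 3 and 4] on group values of games. Their argument carries over to graphs and is the shortest earlier proof of the equivalence that we know. They take the value of the grand coalition as the potential. We use the same choice, and their computation showing that a potential implies Balanced Contributions. For the converse, they pass through *sequential extensions*: they specialize the axiom to a single player, iterate it to write group values as sums along permutations, choose a permutation that starts with the given group, and cancel two such sums. We replace this chain with one substitution. Example 1 shows that the substitution also works in a setting where the chain breaks.

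Their proof of the equivalence is already brief, so our larger saving concerns the formula. Their Proposition 5 is its analogue for games. It is stated for a value defined through the Hart–Mas-Colell potential, and the explicit sum takes a separate calculation. Both are proved in an appendix that we have not seen, so our comparison with that paper rests on its main text. Our proof reaches the explicit sum directly, without a closed form for the potential, dividends, or the single-node case.

Averaging over orders goes back to Shapley [1953]. Applying the Shapley value to one player's payoffs in subgames is the idea behind the value matrix of Hausken and Mohr [2001]; see Casajus and Huettner [2018] for a related decomposition. The auxiliary game in our proof of Theorem 3 is a group analogue of that construction.

## 2 Preliminaries

Graphs are simple, undirected and, except in Example 1, finite. We write $\mathcal G$ for the class of all graphs, including the *null graph*, which has no nodes. Let $G=(V,E)$ and $T\subseteq V$. The subgraph induced by $T$ is $G[T]=(T,E[T])$. We put $G-T=G[V\setminus T]$ and $G-v=G-\{v\}$. The family of node sets of the connected components of $G$ is $K(G)$.

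A *node centrality measure* assigns a real number to each node of each graph. A *group centrality measure* $F$ assigns a real number $F_S(G)$ to each graph $G=(V,E)$ and each $S\subseteq V$, with $F_\emptyset(G)=0$. We abbreviate $F_{\{v\}}$ to $F_v$, and say that $F$ *extends* the node measure given by these singleton values.

### 2.1 Coalitional Games

A *game* on a set $V$ of $n$ players is a function $g\colon 2^V\to\mathbb R$ with $g(\emptyset)=0$. For nonempty $T\subseteq V$, let

$$w_V(T)=\frac{(|T|-1)!\,(n-|T|)!}{n!}.$$

The *Union Shapley value* [Kępczyński and Skibski, 2026] of a group $S\subseteq V$ is

$$US_S(V,g)=\sum_{\emptyset\ne T\subseteq V} w_V(T)\,\bigl(g(T)-g(T\setminus S)\bigr).$$

For $S=\{v\}$, this is the *Shapley value* $SV_v(V,g)$. We use only these definitions, and no theorem about either value.

### 2.2 Vitality Indices

For a function $f\colon\mathcal G\to\mathbb R$, define

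$$F^f_S(G)=f(G)-f(G-S).$$

A *group vitality index* is a measure of the form $F^f$. A *(node) vitality index* is a node measure of the form $f(G)-f(G-v)$. In both cases, $f$ is called an *invariant function* of the index. The two axioms of Kucharczuk and Skibski [2026] are as follows.

**Vertex Exclusion:** For all graphs $G=(V,E)$ and all $v\in S\subseteq V$,

$$F_S(G)=F_v(G)+F_{S\setminus\{v\}}(G-v).$$

**Group Balanced Contributions:** For all graphs $G=(V,E)$ and all $S,T\subseteq V$,

$$F_S(G)-F_{S\setminus T}(G-T)=F_T(G)-F_{T\setminus S}(G-S).$$

## 3 Group Vitality Indices

This section proves the unique extension theorem, the axiomatization and the Union Shapley formula, in that order.

The first proof is essentially that of Kucharczuk and Skibski [2026, Theorem 1]. We record that it uses only Vertex Exclusion, so that we can apply it again in the axiomatization.

**Theorem 1.** *Consider a vitality index with invariant function $f$. Then $F^f$ is its only extension that satisfies Vertex Exclusion, and also its only extension that is a group vitality index.*

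*Proof.* The measure $F^f$ is an extension by definition. Every group vitality index satisfies Vertex Exclusion, because $(G-v)-(S\setminus\{v\})=G-S$ for $v\in S$. This axiom expresses the value of a nonempty group through the value of a node and that of a smaller group, so by induction on $|S|$, starting from $F_\emptyset=0$, at most one extension satisfies it. ∎

We now turn to the main theorem.

**Theorem 2.** *For every group centrality measure $F$, these conditions are equivalent:*

- *(a) $F$ is a group vitality index;*
- *(b) Vertex Exclusion holds for $F$;*
- *(c) Group Balanced Contributions holds for $F$.*

*Proof.* For every graph $G=(V,E)$, put $p(G)=F_V(G)$. Thus $p(G-S)=F_{V\setminus S}(G-S)$.

(c) ⇒ (a): For $T=V$, the axiom reads $F_S(G)-0=p(G)-p(G-S)$.

(b) ⇒ (a): For $S=V$, the axiom reads $F_v(G)=p(G)-p(G-v)$. So $F$ extends the vitality index with invariant function $p$, and Theorem 1 gives $F=F^p$.

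(a) ⇒ (b), (c): Let $F=F^f$. Theorem 1 gives (b). In (c), both sides equal

$$f(G)-f(G-S)-f(G-T)+f\bigl(G-(S\cup T)\bigr).\qquad ∎$$

The proof of (a) ⇔ (c) uses no induction and no ordering of the nodes. The next example shows that it is not a compressed form of the argument that removes one node at a time.

**Example 1.** Allow countably infinite graphs. Our proof of (a) ⇔ (c) remains valid word for word. Now let $F_S(G)=1$ if $S$ is infinite, and $F_S(G)=0$ otherwise. This measure satisfies Vertex Exclusion. However, if $S$ and $V\setminus S$ are both infinite and $T=V$, Group Balanced Contributions would require $1-0=1-1$. Hence (b) implies neither (c) nor (a).

Thus a proof of (b) ⇒ (a) has to use finiteness, as ours does through Theorem 1. A proof of (c) ⇒ (a) that passes through (b) relies on finiteness although this implication does not need it. ⌟

The remaining result is Corollary 1 of Kucharczuk and Skibski [2026]. By Theorem 2, it applies to every measure that satisfies Group Balanced Contributions, so it also covers their Lemma 1.

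**Theorem 3.** *Let $F$ be a group vitality index, $G=(V,E)$ a graph, and $S\subseteq V$. Then*

$$F_S(G)=US_S(V,g^*),\qquad\text{where } g^*(T)=\sum_{v\in T}F_v(G[T]).$$

*Proof.* Let $F=F^f$ and $n=|V|$. For $T\subseteq V$, let

$$d(T)=f(G[T])-f(G[T\setminus S])$$

be the damage done to $G[T]$ by deleting the members of $S$. When a node $v\in T$ is removed from $T$, the term $f(G[T])$ drops by $F_v(G[T])$. The term $f(G[T\setminus S])$ drops by $F_v(G[T\setminus S])$ if $v\notin S$, and does not change if $v\in S$. Therefore

$$\sum_{v\in T}\bigl(d(T)-d(T\setminus\{v\})\bigr)=g^*(T)-g^*(T\setminus S).\tag{1}$$

Now remove all nodes of $V$, one at a time. In each of the $n!$ orders, the drops of $d$ add up to $d(V)-d(\emptyset)=F_S(G)$. The step from $T$ to $T\setminus\{v\}$ occurs exactly when the order lists $V\setminus T$ first, then $v$, and then $T\setminus\{v\}$. There are $(n-|T|)!\,(|T|-1)!$ such orders. Averaging over all orders gives

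$$F_S(G)=\sum_{\emptyset\neq T\subseteq V}w_V(T)\sum_{v\in T}\bigl(d(T)-d(T\setminus\{v\})\bigr),$$

which equals $US_S(V,g^*)$ by (1). ∎

In game-theoretic terms, the formula is the Efficiency of the Shapley value in the game $d$. Expanding $f(G)$ and $f(G-S)$ separately would produce two systems of weights, $w_V$ and $w_{V\setminus S}$, which would then have to be reconciled. We subtract before averaging, so only $w_V$ appears, and the size of $S$ plays no role.

This completes the proofs of the main results. For the next section, we note that the sums of node centralities can be prescribed freely and determine the index.

**Corollary 1.** *Let $t\colon\mathcal G\to\mathbb R$ vanish on the null graph. Exactly one group vitality index $F$ satisfies $\sum_{v\in V}F_v(G)=t(G)$ for all graphs $G=(V,E)$. It is given by $F_S(G)=US_S(V,g)$ with $g(T)=t(G[T])$, and it has the invariant function*

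$$f(G)=\sum_{\emptyset\ne T\subseteq V}w_V(T)\,t(G[T]).\tag{2}$$

*Proof.* Theorem 3 gives the formula for $F$, and hence uniqueness. For existence, follow Hart and Mas-Colell [1989]: let $f$ vanish on the null graph, and define it on other graphs by the recursion

$$|V|\,f(G)=t(G)+\sum_{v\in V}f(G-v).$$

This equation says that the node values of $F^f$ sum to $t(G)$. Finally, $f(G)=F^f_V(G)=US_V(V,g)$, which is (2). ∎

## 4 Group Degree and Attachment

In this section, we recover Theorems 3 and 4 of Kucharczuk and Skibski [2026]. We keep their plan of calibrating a measure on stars, with Corollary 1 supplying uniqueness.

*Group Degree Centrality* $D$ is the group vitality index with invariant function $|E|$. *Group Attachment Centrality* $A$ is the one with invariant function (2) for $t(G)=2(|V|-|K(G)|)$. It extends the Attachment Centrality of Skibski et al. [2019]. The axioms are the following.

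**Isolated Node:** A node of degree $0$ has value $0$ in every graph.

**Leaf Node:** There is a constant $c$ such that a node of degree $1$ has value $c$ in every graph.

**Node-Normalization:** There is a function $h$ such that $\sum_{v\in C}F_v(G)=h(|C|)$ for all graphs $G$ and all $C\in K(G)$.

**Edge-Normalization:** There is a function $h$ such that $\sum_{v\in C}F_v(G)=h(|E[C]|)$ for all graphs $G$ and all $C\in K(G)$.

**Theorem 4.** *The group vitality indices that satisfy Isolated Node, Leaf Node and Node-Normalization are exactly the scalar multiples of $A$. With Edge-Normalization in place of Node-Normalization, they are exactly the scalar multiples of $D$.*

*Proof.* Let $F$ be a group vitality index that satisfies Isolated Node and Leaf Node. Take a star $G=(V,E)$ with center $z$ and $m\ge0$ edges, and compute $F_V(G)$ by Vertex Exclusion in two ways. Deleting $z$ first gives $F_z(G)$, and deleting $z$ last gives $cm$. So $F_z(G)=cm$, and the node values of the star sum to $2cm$.

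Under Node-Normalization, this forces $h(m+1)=2cm$, so the node values of any graph sum to $2c(|V|-|K(G)|)$. Under Edge-Normalization, it forces $h(m)=2cm$, so they sum to $2c|E|$. These are the sums for $cA$ and $cD$, respectively, and Corollary 1 gives $F=cA$ or $F=cD$.

Conversely, the axioms are preserved by scaling, so it suffices to check $D$ and $A$. The three axioms for $D$ follow from $D_v(G)=\deg(v)$.

For $A$, Corollary 1 gives $A_v(G)=SV_v(V,g)$ with $g(T)=2(|T|-|K(G[T])|)$. By the count of orders in the proof of Theorem 3, this is the drop of $g$ at the removal of $v$, averaged over all orders. For an isolated node, the drop is always $0$. For a leaf, it is $2$ if the neighbor is still present and $0$ otherwise, so the average is $1$. For a component $C$, we have $g(T)=g(T\cap C)+g(T\setminus C)$. Hence, in every order, the drops at the nodes of $C$ add up to $g(C)=2(|C|-1)$, which gives Node-Normalization. ∎

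## 5 Conclusions

We have reproved the characterization of group vitality indices in full. Beyond the uniqueness of extensions, each axiom needs just one substitution to produce the invariant function. The Union Shapley formula is not needed for the characterization, and it follows separately from one averaged telescoping sum.

The proofs in Section 3 never refer to edges. They therefore apply unchanged to finite directed graphs, weighted graphs and hypergraphs, with deletion understood as passing to the induced substructure.
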